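# How much Hessian information can the ODH step sizes use?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The gradient methods of Oviedo, Dalmau and Herrera (ODH) regularize the Barzilai–Borwein secant equation with one term of a rank-one decomposition of the Hessian (first model) or of its inverse (second model). We ask what happens if that term is replaced by the average of $m$ terms built from the last $m$ steps, or if the exact matrix is used. On strictly convex quadratics, the first model converges for every matrix and every start if and only if $m\le 2$, and the second if and only if $m=1$. For each matrix and each $m\ge2$ we characterize convergence from all starts and, when it holds, find the exact worst-case asymptotic factor. The iterates are always bounded. With the exact Hessian, the first model fails from almost every start if the largest eigenvalue exceeds twice the mean eigenvalue. If no other eigenvalue does, almost every run tends to an explicit two-cycle centered at the minimizer.

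**KEYWORDS**
Gradient methods, convex quadratic optimization, steplength selection, Ritz values, edge of stability.

## 1. Introduction.

We study gradient methods for the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

where $A$ is symmetric and positive definite. Its *distinct* eigenvalues are $\lambda_1<\dots<\lambda_p$ with $p\ge2$, its condition number is $\kappa=\lambda_p/\lambda_1$, and the minimizer is $x^*$.

Barzilai and Borwein (BB) [1] chose the step size by fitting a multiple of the identity to the secant equation. Raydan [2] proved that their method converges for (1), and Dai and Liao [3] proved R-linear convergence. Dai, Huang and Liu [4] extended this to convex combinations of the two BB steps. Recently, Yang and Yuan [5] showed that the worst asymptotic factor of either BB rule is exactly $(\kappa-1)/(\kappa+1)$.

Oviedo, Dalmau and Herrera [6] added to the BB least-squares problem a penalty that pulls the scalar towards an approximation of the Hessian. They write that approximation as a sum of $n$ rank-one terms, keep a single term, and prove convergence when this term comes from the BFGS update. The truncation looks like a mere economy, so it is natural to ask how many terms may be kept.

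Keeping $m$ terms leads to a mean of $m$ Ritz values. Fletcher's limited memory steepest descent method [7] uses such values one after another, and it converges R-linearly for every memory length [8, 9]. We show that the ODH models behave very differently.

- For every $A$ and $m\ge2$, Theorem 4.3 gives a necessary and sufficient condition for convergence from all starts. Under that condition it gives the exact worst-case factor. This carries the sharp-rate theory of [5] from one Rayleigh quotient to means of any number of Ritz values.
- Convergence on all quadratics holds exactly for $m\le2$ in the first model and for $m=1$ in the second. Corollary 4.4 gives the sharp thresholds on $\kappa$ for the other ranks.
- Beyond the threshold the iterates stay bounded. If the largest eigenvalue is sufficiently isolated, almost every run tends to a two-cycle and the step size tends to $2/\lambda_p$ (Theorem 5.3).
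- For the first model with $2\le m\le p$ and almost every start, the inverse step size has only one possible limit, which solves a constrained Ky Fan approximation problem (Theorem 6.1).

The two-cycle is an instance of the "edge of stability" [10]. On quadratics, similar cycles are known for normalized gradient descent [11] and for sharpness-aware minimization [12]. Those iterations have no delay. Ours has one, and excluding the oscillations that it might sustain is the hardest part of the analysis. All statements concern exact arithmetic.

Section 2 recalls the ODH models and Section 3 derives their rank-$m$ versions. Section 4 contains the convergence analysis. Sections 5 and 6 treat the behavior beyond the threshold and the limiting step size. Examples and conclusions follow in Sections 7 and 8.

## 2. The Barzilai–Borwein and ODH Step Sizes.

The gradient method is

$$x_{k+1}=x_k-\frac1{\alpha_k}g_k,\qquad g_k=Ax_k-b. \tag{2}$$

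Put $s_k=x_{k+1}-x_k$ and $y_k=As_k$. Let $P_i$ be the orthogonal projector onto the eigenspace of $\lambda_i$. The *components* $d_i^k=\|P_ig_k\|$ satisfy

$$d_i^{k+1}=|1-\lambda_i/\alpha_k|\,d_i^k. \tag{3}$$

Writing $s=s_{k-1}$ and $y=y_{k-1}$, the BB choices are $\alpha_k^{BB1}=s^\top y/s^\top s$ and $\alpha_k^{BB2}=y^\top y/s^\top y$. For a fixed $\theta>0$, the two models of [6] minimize over $\alpha>0$ the functions

$$\frac\theta n\|nD-\alpha I_n\|_F^2+\|\alpha s-y\|^2\qquad\text{and}\qquad\frac\theta n\|nH-\alpha^{-1}I_n\|_F^2+\|s-\alpha^{-1}y\|^2,$$

where $nD$ stands for the Hessian and $nH$ for its inverse. The solutions are

$$\alpha_k^{ODH1}=\frac{\theta\,\mathrm{Tr}[D]+s^\top y}{\theta+s^\top s},\qquad \alpha_k^{ODH2}=\frac{\theta+y^\top y}{\theta\,\mathrm{Tr}[H]+s^\top y}. \tag{4}$$

The choices made in [6] are $D=yy^\top/s^\top y$ and $H=ss^\top/s^\top y$. Both formulas in (4) have the form

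$$\alpha_k=\frac{\tau_k+\sigma_kq_k}{1+\sigma_k}, \tag{5}$$

with the following entries.

| | $\tau_k$ | $\sigma_k$ | $q_k$ |
|---|---|---|---|
| First model | $\mathrm{Tr}[D]$ | $s^\top s/\theta$ | $\alpha_k^{BB1}$ |
| Second model | $1/\mathrm{Tr}[H]$ | $\tau_k\,s^\top y/\theta$ | $\alpha_k^{BB2}$ |

We call $\tau_k$ the *prior*. It governs the step near $x^*$, while the BB quotient takes over when $\|s\|$ is large.

## 3. Derivation of the Rank-$m$ Step Sizes.

Every $A$-conjugate basis $u_1,\dots,u_n$ gives rank-one decompositions

$$A=\sum_{i=1}^n\frac{Au_iu_i^\top A}{u_i^\top Au_i},\qquad A^{-1}=\sum_{i=1}^n\frac{u_iu_i^\top}{u_i^\top Au_i}.$$

The matrices of [6] are the terms with $u_1=s_{k-1}$. The last $m$ steps determine more terms. Let the $\mu\le m$ columns of $S$ be a basis of $\mathrm{span}\{s_{k-m},\dots,s_{k-1}\}$, and let $Y=AS$. Averaging over a conjugate basis of this space gives

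$$D=\frac1\mu Y(S^\top Y)^{-1}Y^\top,\qquad H=\frac1\mu S(S^\top Y)^{-1}S^\top. \tag{6}$$

Apart from the factor $1/\mu$, these are the terms added in the multiple-secant BFGS updates [13]. For $m=1$ we recover [6], and for $\mu=n$ we get $nD=A$ and $nH=A^{-1}$.

**Algorithm 1** (ODH method of rank $m$)

1. Choose one of the two models, $\theta>0$, and initial data $x_0\in\mathbb R^n$, $\alpha_0,\dots,\alpha_{m-1}>0$.
2. For $k=0,1,\dots$, stop if $g_k=0$. Otherwise apply (2), with $\alpha_k$ given by (4) and (6) when $k\ge m$.

The *exact variant* takes $nD=A$ or $nH=A^{-1}$ for all $k\ge1$. Its prior is the constant $\mathrm{Tr}[A]/n$ or $n/\mathrm{Tr}[A^{-1}]$.

The *factor* of a run is $\limsup\|g_k\|^{1/k}$. A run that stops counts as convergent with factor $0$, and is ignored in the proofs. A run is *nondegenerate* if $d_i^k>0$ for all $i$ and $k$.

The space spanned by $S$ is the Krylov space $K_m(g)=\mathrm{span}\{g,Ag,\dots,A^{m-1}g\}$ of $g=g_{k-m}$. Its dimension is $\mu=\min(m,|E(g)|)$, where $E(g)=\{i:P_ig\ne0\}$. Let $\vartheta_1\le\dots\le\vartheta_\mu$ be the Ritz values of $A$ on $K_m(g)$ for the inner product $u^\top A^\nu v$. We take $\nu=1$ in the first model and $\nu=0$ in the second. Taking traces in (6) gives

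$$\tau_k=\tau(g_{k-m}),\qquad \tau(g):=M(\vartheta_1,\dots,\vartheta_\mu),$$

where $M$ is the **arithmetic mean in the first model** and the **harmonic mean in the second**. For an index set $I$, let $M(I)$ be the mean of the $\lambda_i$ with $i\in I$. Define

$$\tau_-=\min\{M(I):p\in I,\ |I|\le m\},\qquad \tau_+=\max\{M(I):1\in I,\ |I|\le m\}. \tag{7}$$

**Proposition 3.1.** *Let $g\neq0$, and let $\lambda'\le\lambda''$ be the extreme eigenvalues indexed by $E(g)$.*

*(a) We have $\lambda_i\le\vartheta_i\le\lambda_{p-\mu+i}$ and $\ \vartheta_\mu\tau_-/\lambda_p\le\tau(g)\le\vartheta_1\tau_+/\lambda_1$.*

*(b) Let $\pi$ be the probability distribution on index sets of size $\mu$ with*
$$\pi(I)\propto\prod_{i\in I}\lambda_i^\nu\|P_ig\|^2\prod_{i<j\ \text{in}\ I}(\lambda_i-\lambda_j)^2 .$$
*Then $\prod_j(t-\vartheta_j)=\sum_I\pi(I)\prod_{i\in I}(t-\lambda_i)$. In particular, $\tau(g)=M(E(g))$ if $|E(g)|\le m$.*

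*(c) Let $g^{(j)}\to g$. If $|E(g)|\ge m$, then $\tau(g^{(j)})\to\tau(g)\in[\lambda',\lambda'']$. If $|E(g)|\le m$, the largest Ritz value of $g^{(j)}$ has lower limit at least $\lambda''$, and the smallest has upper limit at most $\lambda'$.*

**Proof.** (a) Apply Cauchy's interlacing theorem in the invariant space spanned by the vectors $P_ig$, on which $A$ has simple spectrum. This gives the bounds on $\vartheta_i$, and also $\vartheta_i\in[\lambda',\lambda'']$. Since $M$ is increasing and homogeneous,
$$\tau(g)\ge M(\lambda_1,\dots,\lambda_{\mu-1},\vartheta_\mu)\ge\frac{\vartheta_\mu}{\lambda_p}M(\lambda_1,\dots,\lambda_{\mu-1},\lambda_p)\ge\frac{\vartheta_\mu}{\lambda_p}\tau_-.$$
The upper bound is symmetric.

(b) This is Heine's formula for orthogonal polynomials [14]. The Ritz values are the zeros of $\det\big[\sum_i\lambda_i^{\nu+r+l}(t-\lambda_i)\|P_ig\|^2\big]_{r,l=0}^{\mu-1}$, and the Cauchy–Binet formula gives the expansion.

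(c) If $|E(g)|\ge m$, then $\mu=m$ near $g$ and $\pi$ is continuous at $g$. If $|E(g)|\le m$, take a polynomial $\ell$ of degree less than $m$ that equals $1$ at $\lambda''$ and vanishes at the other eigenvalues indexed by $E(g)$. The vector $\ell(A)g^{(j)}$ lies in $K_m(g^{(j)})$, and its Rayleigh quotient tends to $\lambda''$. The same argument applies to $\lambda'$. □

**Remark 1.** Suppose that all components of $g$ are nonzero, and fix $I$ with $|I|=\mu$. For $J\ne I$, the quotient $\pi(J)/\pi(I)$ is a nonconstant monomial in the ratios $\eta_{ij}=\|P_jg\|^2/\|P_ig\|^2$, where $i\in I$ and $j\notin I$. Hence $\tau(g)$ is a smooth function of these ratios near $\eta=0$, with value $M(I)$ at $\eta=0$.

**Proposition 3.2.** *For $m\ge2$, and for the exact variant, almost all initial data give a nondegenerate run.*

**Proof.** Until a component vanishes, each $\alpha_k$ is a fixed rational function of the data. It therefore suffices to find, for each $N$, one datum with all $d_i^0>0$ for which none of $\alpha_0,\dots,\alpha_N$ is an eigenvalue.

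Fix $I\ni p$ with $|I|=\min(m,p)$, and put $\tau=M(I)<\lambda_p$. For the exact variant, let $\tau$ be its prior and let $I$ contain all indices. Choose an interval $(\tau,\tau')$ free of eigenvalues, and take the initial $\alpha$'s in it. Let $d_p^0=\delta$, let $d_i^0=\varepsilon$ for the other $i\in I$, and let $d_i^0=\varepsilon^2$ for $i\notin I$.

Let $\varepsilon\to0$. By induction on $k\le N$ and Remark 1, we have $\tau_k\to\tau$ and $q_k\to\lambda_p$, while $\sigma_k$ tends to a positive number of size $O(\delta^2)$. For small $\delta$, the limit of $\alpha_k$ lies in $(\tau,\tau')$ by (5), which continues the induction. □

## 4. Convergence Analysis.

The first lemma adapts Raydan's induction over the eigenvalues [2]. It allows arbitrary priors.

**Lemma 4.1.** *Let $\alpha_k$ be given by (5) for all large $k$, and let $[a_-,a_+]\subset(0,\infty)$ contain the priors and the spectrum.*

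*(a) $\limsup\|g_k\|\le C\sqrt\theta$, where $C$ depends only on $A$ and $a_\pm$.*

*(b) Suppose that $d_i^k\to0$ for all $i<j$, and that $\liminf\tau_k\ge\lambda_j/2$ along every subsequence on which $d_j^k$ is bounded away from zero. Then $d_j^k\to0$.*

**Proof.** Eventually $\alpha_k\in[a_-,a_+]$, so the multipliers in (3) are at most $K=a_+/a_-$. Suppose that there are $r,\delta>0$ such that, for large $k$,

$$d_j^k\ge r\quad\Longrightarrow\quad\alpha_k\ge\lambda_j/2+\delta. \tag{8}$$

Then $d_j^k$ contracts by a fixed factor whenever it is at least $r$. Hence $\limsup d_j^k\le Kr$.

Since $g_k=(A-\alpha_{k-1}I_n)s_{k-1}$, we have $\|P_js_{k-1}\|\ge d_j^k/a_+$. Also $\|P_is_{k-1}\|\le d_i^{k-1}/a_-$. Both BB quotients are weighted means of the eigenvalues, with weights $\|P_is_{k-1}\|^2$ or $\lambda_i\|P_is_{k-1}\|^2$.

(a) Assume that $\limsup d_i^k\le C'\sqrt\theta$ for $i<j$, and take $r=C''\sqrt\theta$ with $C''$ large. For large $k$, the inequality $d_j^k\ge r$ forces $q_k\ge\frac56\lambda_j$ and $\sigma_k\ge4$, so $\alpha_k\ge\frac23\lambda_j$. Thus (8) holds, and induction on $j$ proves (a).

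(b) Let $r>0$ be arbitrary. On the indices with $d_j^k\ge r$, the weight $\sigma_k$ is bounded away from zero, both BB quotients are at least $\lambda_j-o(1)$, and $\tau_k\ge\lambda_j/2-o(1)$. So (8) holds for every $r>0$. □

The next lemma is standard ergodic theory [15]. The idea of using it for gradient methods is taken from Yang and Yuan [5].

**Lemma 4.2.** *Let $(\xi_k)$ be a sequence in a compact metric space $X$, and let $\psi:X\to[-\infty,\infty)$ be continuous. Suppose that the averages of $\psi(\xi_k)$ over integer intervals $B_1,B_2,\dots$, with $|B_l|\to\infty$, have lower limit at least $\gamma>-\infty$. Then there are $l_j\to\infty$ and $k_j\in B_{l_j}$, with $k_j\to\infty$, such that:*

1. *$\bar\xi_k=\lim_j\xi_{k_j+k}$ exists for every $k\ge0$;*
2. *$\bar\xi_N\to\bar\xi_0$ along some sequence of return times $N\to\infty$;*
3. *$\lim_N N^{-1}\sum_{k<N}\psi(\bar\xi_k)\ge\gamma$.*

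**Proof.** Consider the uniform measure on the tails $(\xi_{i+k})_{k\ge0}\in X^{\mathbb N}$, $i\in B_l$. A weak limit point of these measures is shift invariant. By upper semicontinuity, the integral of $\psi$ of the first coordinate is at least $\gamma$. By Birkhoff's theorem, property 3 holds on a set of positive measure. By Poincaré's theorem, property 2 holds almost everywhere. Finally, almost every point lies in the support, and such a point is a limit of tails as in property 1. □

**Theorem 4.3.** *Consider either model, with any $\theta>0$ and $m\ge2$.*

*(a) Every run of Algorithm 1 converges to $x^*$ if and only if $\lambda_p\le2\tau_-$.*

*(b) In that case the largest factor of a run exists and equals*
$$\rho_m=\max\Big\{\frac{\lambda_p}{\tau_-}-1,\ 1-\frac{\lambda_1}{\tau_+}\Big\}.$$

*For $m=1$, every run converges with factor at most $(\kappa-1)/(\kappa+1)$.*

**Proof.** *Sufficiency in (a).* Let $\lambda_p\le2\tau_-$, which always holds for $m=1$. Since $s_{k-1}\in K_m(g_{k-m})$, the largest Ritz value is at least $\min(\alpha_k^{BB1},\alpha_k^{BB2})=\alpha_k^{BB1}$. Proposition 3.1(a) then gives $\tau_k\ge\alpha_k^{BB1}/2$.

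If $d_i^k\to0$ for $i<j$, then $\alpha_k^{BB1}\ge\lambda_j-o(1)$ wherever $d_j^k$ is bounded away from zero. Lemma 4.1(b) and induction on $j$ give $g_k\to0$.

*Upper bound on the factor.* Take a convergent run with factor $\rho>0$. By (5), $\alpha_k-\tau_k\to0$. Apply Lemma 4.2 to $\xi_k=(g_k/\|g_k\|,\alpha_k)$, with
$$\psi(u,\alpha)=\log\|(I_n-A/\alpha)u\|,\qquad\gamma=\log\rho .$$
In the resulting sequence $(\bar u_k,\bar\alpha_k)$, the vector $\bar u_{k+1}$ is the normalization of $(I_n-A/\bar\alpha_k)\bar u_k\ne0$. The sets $E(\bar u_k)$ can only decrease, so by recurrence they all equal one set $E$. Along the return times we therefore have

$$\lim\frac1N\sum_{k<N}\log|1-\lambda_i/\bar\alpha_k|\ge\log\rho\qquad(i\in E). \tag{9}$$

For $k\ge m$, the number $\bar\alpha_k$ is a limit of values of $\tau$ at vectors tending to $\bar u_{k-m}$. Let $\lambda'\le\lambda''$ be the extreme eigenvalues indexed by $E$.

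If $|E|\le m$, Proposition 3.1(a) and (c) give $\lambda''\tau_-/\lambda_p\le\bar\alpha_k\le\lambda'\tau_+/\lambda_1$. Hence $|1-\lambda_i/\bar\alpha_k|\le\rho_m$ for $i\in E$, and (9) gives $\rho\le\rho_m$.

If $|E|>m$, then $\bar\alpha_k\in[\lambda',\lambda'']$. As in [5, Lemma 3], the weighted arithmetic–geometric mean inequality yields
$$\Big(1-\frac{\lambda'}{\bar\alpha_k}\Big)^{\frac{\lambda''}{\lambda'+\lambda''}}\Big(\frac{\lambda''}{\bar\alpha_k}-1\Big)^{\frac{\lambda'}{\lambda'+\lambda''}}\le\frac{\lambda''-\lambda'}{\lambda''+\lambda'}\le\frac{\kappa-1}{\kappa+1}.$$
So (9) gives $\rho\le(\kappa-1)/(\kappa+1)$.

For $m=1$ the formula for $\rho_m$ gives zero, which proves the last assertion. For $m\ge2$ we have $\tau_-\le M(\{1,p\})\le\tau_+$, and hence $\rho_m\ge(\kappa-1)/(\kappa+1)$. Thus $\rho\le\rho_m$ in both cases.

*Necessity and attainment.* Let $I$ attain one of the extrema in (7), so that $2\le|I|\le m$. Apply Proposition 3.2 on the sum of the eigenspaces indexed by $I$. This gives a run with $E(g_k)=I$ for all $k$, whose prior is the constant $M(I)$. If the run converges, then $\alpha_k\to M(I)$, and by (3) its factor is $\max_{i\in I}|1-\lambda_i/M(I)|$. For $M(I)=\tau_-<\lambda_p/2$ this exceeds one, so the run cannot converge. If $\lambda_p\le2\tau_-$, one of the two choices of $I$ gives the factor $\rho_m$. □

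By (7), $\rho_m$ is nondecreasing in $m\ge2$. Additional terms never improve the worst case.

**Corollary 4.4.** *Let $m\ge2$ and $\kappa>1$. All runs converge for all matrices of condition number $\kappa$ if and only if*
$$(m-2)\kappa\le2(m-1)\quad\text{(first model)},\qquad (m-1)\kappa\le2m-1\quad\text{(second model)}.$$
*Otherwise, every dimension $n\ge m$ contains such a matrix for which almost no run converges. Consequently, convergence on all problems (1) holds exactly for $m\le2$ in the first model and for $m=1$ in the second.*

**Proof.** The inequalities say that $M(\lambda_1,\dots,\lambda_1,\lambda_p)\ge\lambda_p/2$, where the mean has $m$ arguments. This mean is a lower bound for $\tau_-$, so sufficiency follows from Theorem 4.3.

If $m\le p$, Proposition 3.1(a) shows that every nondegenerate run satisfies

$$\tau_k\le\bar\tau:=M(\lambda_{p-m+1},\dots,\lambda_p). \tag{10}$$

If the stated inequality fails, take $p=n$ and place $\lambda_2,\dots,\lambda_{n-1}$ so close to $\lambda_1$ that $\bar\tau<\lambda_p/2$. A convergent nondegenerate run would have $\limsup\alpha_k<\lambda_p/2$, which makes $d_p^k$ unbounded. Now apply Proposition 3.2. □

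## 5. Behavior Beyond the Threshold.

We first show that priors below $\lambda_p/2$ keep the top component at a fixed scale. No spectral gap is needed.

**Theorem 5.1.** *In the setting of Lemma 4.1, suppose that $\tau_k\le\bar\tau<\lambda_p/2$ and that no $d_p^k$ vanishes. Then*
$$0<\inf_N\prod_{k<N}\Big|1-\frac{\lambda_p}{\alpha_k}\Big|\le\sup_N\prod_{k<N}\Big|1-\frac{\lambda_p}{\alpha_k}\Big|<\infty .$$

**Proof.** The product is $d_p^N/d_p^0$, so the upper bound follows from Lemma 4.1(a). The weights $\sigma_k$ are also bounded, so by (5) we have $\limsup\alpha_k<\lambda_p$. Hence $d_p^{k+1}\ge\delta d_p^k$ for some $\delta\in(0,1)$.

Suppose that $\liminf d_p^k=0$. For each $l$, choose a large time $t$ at which $d_p^t$ is a record minimum and $d_p^t\le\delta^l/l$. On $B_l=[t-l,t)$ we have $d_p^k\le1/l$, and the average of $\psi=-\log(\lambda_p/\alpha_k-1)$ is nonnegative. Apply Lemma 4.2 to $(g_k,\alpha_k,\tau_k)$, omitting finitely many initial terms. It gives a recurrent sequence with $P_p\bar g_0=0$ and

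$$\lim\frac1N\sum_{k<N}\log(\lambda_p/\bar\alpha_k-1)\le0. \tag{11}$$

This sequence obeys (2) and (4) with priors at most $\bar\tau$, because (4) is continuous also at $s=0$.

If $\bar g_0=0$, then $\bar\alpha_k\le\bar\tau$ for $k\ge1$, contrary to (11). Otherwise let $j=\max E(\bar g_0)<p$. For $k\ge1$,
$$\bar\alpha_k\le\max(\lambda_j,\bar\tau)<(\lambda_j+\lambda_p)/2 .$$
So $|1-\lambda_j/\bar\alpha_k|\le\eta\,(\lambda_p/\bar\alpha_k-1)$ for a fixed $\eta<1$. By (11), $P_j\bar g_k\to0$, which contradicts recurrence. □

Now suppose that only the top component is present and that the prior is a constant $\tau<\lambda_p/2$. Then
$$\sigma_k=\frac{\alpha_k-\tau}{\lambda_p-\alpha_k},\qquad\frac{\sigma_{k+1}}{\sigma_k}=\frac{(\lambda_p-\alpha_{k-1})^2}{\alpha_k^2}.$$
Put $w_k=\alpha_k/(\lambda_p-\alpha_k)$ and $\varrho=\tau/(\lambda_p-\tau)\in(0,1)$. Then $\sigma_k=(1-\tau/\lambda_p)(w_k-\varrho)$, and

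$$w_{k+1}=\varrho+\frac{\Psi(w_k)}{(1+w_{k-1})^2},\qquad\Psi(w)=\frac{(w-\varrho)(1+w)^2}{w^2}. \tag{12}$$

For $\varrho=0$, every pattern $t,t,1/t,1/t$ is a periodic solution. The next lemma shows that any $\varrho\in(0,1)$ removes all sustained oscillations. Its first step is the classical comparison of extreme values [16], which suffices for $\varrho>1/8$. The other steps compare consecutive peaks.

**Lemma 5.2.** *Let $0<\varrho<1$. The only solution $(w_k)_{k\in\mathbb Z}$ of (12) that stays in a compact subset of $(\varrho,\infty)$ is $w_k\equiv1$.*

**Proof.** Suppose that there is another one. Let $\Omega$ be the closure of the set of its shifts under pointwise convergence. It is compact and consists of solutions. Put $U_k=w_{k-1}w_k$ and $c_k=1-\varrho/w_k$. Two equivalent forms of (12) are

$$\frac{w_{k+1}-\varrho}{w_k-\varrho}=\Big(\frac{1+w_k}{U_k+w_k}\Big)^2,\qquad U_{k+1}=\frac{c_k}{c_{k+1}}\Big(\frac{1+w_k}{1+w_{k-1}}\Big)^2. \tag{13}$$

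In particular, $w_{k+1}-w_k$ has the sign of $1-U_k$.

*Step 1: extreme values.* Let $\underline w$ and $\overline w$ be the least and greatest values taken in $\Omega$. If $w_{k+1}=\overline w$, then $U_k\le1$, so $w_k\in[\underline w,1/\underline w]$. On this interval, $\Psi(w)=(1-\varrho/w)(w+2+1/w)$ is largest at the right end. Hence (12) gives $\overline w\le1/\underline w$.

If $w_{k+1}=\underline w$, it follows that
$$\Psi(w_k)=(\underline w-\varrho)(1+w_{k-1})^2\le\Psi(\underline w).$$
Suppose that the value $\underline w$ were always preceded by $\underline w$. Then (13) would give $\underline w=1$, so $\overline w=1$, which is excluded. So some $w_{k+1}=\underline w$ has $w_k>\underline w$.

This has two consequences. First, $U_k>1$, so $\overline w>1$. Second, $\Psi$ attains its minimum over $[\underline w,\infty)$ at an interior point $w$. There $w(1+w)=2(w-\varrho)$, which requires $\varrho\le1/8$ and gives $\Psi(w)=(1+w)^3/(2w)\ge27/8$. We conclude that

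$$\varrho\le\tfrac18,\qquad\Psi\ge\tfrac{27}8\ \text{ on }[\underline w,\infty),\qquad\Psi(w)\ge(1-\varrho)(1+w)^2\ \text{ on }[\underline w,1]. \tag{14}$$

For $w<1/7$ the third inequality follows from the second. For $w\ge1/7$ it holds because it is equivalent to $(1-w)((1-\varrho)w-\varrho)\ge0$.

*Step 2: an amplitude.* Define
$$\Gamma_k=\frac{\sqrt{w_{k+1}-\varrho}}{1+w_k},\qquad V_k=\sqrt{\Gamma_k}\,(w_k-1),\qquad L(a,v)=\frac{(v-a)^2}{(1+a)(1+v)}.$$
By (12), $\Gamma_{k-1}=w_k\Gamma_k$. Thus $V_{k+1}=\sqrt{\Gamma_{k-1}/w_k}\,\big(w_{k+1}^{1/2}-w_{k+1}^{-1/2}\big)$. If $U_k<1$, then $c_{k+1}>c_k$, and (13) gives $w_{k+1}^{1/2}<(1+w_k)/\big(w_k^{1/2}(1+w_{k-1})\big)$. Substitution yields

$$V_{k+1}<\sqrt{\Gamma_{k-1}}\,\big[1-w_{k-1}+L(w_{k-1},1/w_k)\big]\qquad\text{if }U_k<1. \tag{15}$$

We need two bounds on $L$:

$$1-a+L(a,v)\le2(1-\sqrt a)\qquad(a\le v\le1), \tag{16}$$

$$L\Big(a,\frac{a(1+t)^2}{(1+a)^2}\Big)\le(\sqrt t-\sqrt a)^2\qquad(a\le t\le1/a). \tag{17}$$

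The first follows from $L(a,v)\le L(a,1)\le(1-\sqrt a)^2$. The left side of the second equals
$$(\sqrt t-\sqrt a)^2\cdot\frac{a(\sqrt t+\sqrt a)^2}{(1+a)^2}\cdot\frac{a\,\big((1+t)+(1+a)\big)^2}{(1+a)\big(a(1+t)^2+(1+a)^2\big)}.$$
The first fraction is at most one because $at\le1$, and the second is at most one by the Cauchy–Schwarz inequality.

*Step 3: the highest peak.* Maximize $V_l$ over $\Omega$ subject to $U_l\ge1$. The maximum is positive, because $U_k\ge1$ wherever $w_k=\overline w$. Fix a maximizing solution and index $l$, so that
$$V_k\le V_l\quad\text{whenever }U_k\ge1.$$
We have $U_{l-1}<1$. Otherwise $w_{l-1}\ge w_l>1$, and $V_{l-1}\ge\sqrt{w_l}\,V_l>V_l$.

If $U_k,U_{k+1},U_{k+2}<1$, then $w_k<w_{k+1}<1$. By (12) and (14) we get $w_{k+2}>1$, and hence $U_{k+3}>1$. So the maximal string of indices with $U_k<1$ that ends at $l-1$ has length at most three.

Number the indices so that this string starts at $3$, that is, $U_2\ge1>U_3$. The second identity in (13) gives $U_4<1$, so $l\in\{5,6\}$. The same identity gives $U_1\ge1$, since $w_1<w_2$ would imply $U_3>1$. Therefore $V_1\le V_l$.

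For the rest of this proof, write
$$x=w_2,\qquad y=w_3,\qquad z=w_4,\qquad h=\sqrt{c_2/c_3}-1\ge0 .$$
Then $y\le x<1/y$ and $y<z<1/y$. The second identity in (13) gives

$$1+w_1=\frac{(1+x)(1+h)}{\sqrt{xy}},\qquad(1+x)\sqrt{c_4/c_3}=\frac{1+y}{\sqrt{yz}}. \tag{18}$$

Since $\Gamma_1=xy\,\Gamma_3$, we obtain $V_1=\sqrt{\Gamma_3}\,R$, where
$$R=(1+x)(1+h)-2\sqrt{xy}=1-y+(\sqrt x-\sqrt y)^2+(1+x)h .$$

*Step 4: the case $l=6$.* Here $U_5<1$ and, by Step 3, $z<1<w_5$. By (15) and (16), $V_6<2\sqrt{\Gamma_4}(1-\sqrt z)$.

If $z>x$, then $\Psi(y)=(z-\varrho)(1+x)^2<z^2\Psi(z)$, and (14) gives
$$U_5=\varrho z+\frac{z\Psi(z)}{(1+y)^2}>\varrho z+\frac{1-\varrho}z\ge1,$$
which is false. So $z\le x$ and $c_4\le c_2$. Now (18) gives
$$\frac{V_1}{\sqrt{\Gamma_4}}=\sqrt z\,R\ge\frac{1+y}{\sqrt y}-2\sqrt{xyz}\ge2(1-\sqrt z).$$
Thus $V_1>V_6$, a contradiction.

*Step 5: the case $l=5$.* Put $v=1/z$. From $V_1\le V_5$ and (15),

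$$R<1-y+L(y,v). \tag{19}$$

Suppose first that $z\le x$, and define $t$ by $1+t=(1+y)/\sqrt{yz}$. By (18), we have $x\le t\le1/y$ and $R\ge1+t-2\sqrt{ty}$. Since $v=y(1+t)^2/(1+y)^2$, inequality (17) contradicts (19). Therefore $z>x$.

Put $J=1-y/x$. We claim that

$$1-yz\le2J/c_2\qquad\text{and}\qquad v<6/5. \tag{20}$$

(i) If $z\ge1/x$, then $z>1$ and $1-yz\le J$. This case includes all $x\ge1$.

(ii) If $x<z\le1$, then $(1+x)^2\ge\Psi(y)/(1-\varrho)\ge27/8$, so $z>x>5/6$. We show that $x^3\ge y$. This is clear for $y\le1/2$. For $y>1/2$, the bound $\Psi(y)\ge4c_3$ gives
$$\tfrac{23}{24}(1-x)\le1-\frac{(1+x)^2}4\le\frac{\varrho(1-y)}{(1-\varrho)y}\le\tfrac27(1-y),$$
so $x^3\ge1-3(1-x)\ge y$. Hence $yz\ge xy\ge(y/x)^2\ge1-2J$.

(iii) Finally, let $x<1<z<1/x$. By (15) and (16), $V_5<2\sqrt{\Gamma_3}(1-\sqrt y)$. Since $R\ge1-y$, we have $w_1=1+R/\sqrt{xy}\ge y^{-1/2}$. If $U_0\ge1$, then
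$$V_0\ge\sqrt{w_1}\,V_1\ge\sqrt{\Gamma_3}\,y^{-1/4}(1-y)\ge2\sqrt{\Gamma_3}(1-\sqrt y)>V_5,$$
which is impossible. So $w_0<w_1$. As $w_1\ge1/x>z$, (13) gives $U_2>c_1/c_2>c_4/c_2$.

Put $\zeta=\sqrt{(x-\varrho)/(y-\varrho)}\ge1$. The first identity in (13) gives $U_2=1+(1+x)(\zeta-1)\le\zeta^2$. Moreover $(1+y)^2/(1+x)^2\ge y/x$, because $y\le x<1/y$. Hence
$$yz=\frac{c_2}{c_4}\cdot\frac{c_3}{c_2}\Big(\frac{1+y}{1+x}\Big)^2\ge\zeta^{-4}\ge1-2(1-\zeta^{-2})=1-2J/c_2 .$$
This proves (20).

Now let $\tilde v=y(1+x)^2/(1+y)^2=vc_3/c_4\in[y,v]$. By (17) and (19),
$$(1+x)h<L(y,v)-L(y,\tilde v)\le\frac{(v-\tilde v)(v+\tilde v-2y)}{(1+y)(1+v)}.$$
We have $\tilde v-y\le vJ$ and $v-y=v(1-yz)$. So $v+\tilde v-2y\le CvJ/c_2$, with $C=2$ if $x\ge1$ and $C=3$ otherwise. Furthermore,
$$(c_4-c_3)J=(c_2-c_3)(1-yv),\qquad\frac{c_2-c_3}{c_2}\le\frac{2h}{1+h}.$$
Inserting these bounds shows that $h>0$ and

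$$1+x<\frac{2C\,v^2(1-yv)}{(1+h)\,c_4\,(1+y)(1+v)}. \tag{21}$$

If $x\ge1$, then $v<1$ and $1-yv\le c_4$. The right side of (21) is then at most $2$, a contradiction.

If $x<1$, put $\beta=v(1-yv)/(1+v)$ and $\chi(w)=(1+w)^2/\sqrt w$. We have the identities
$$\frac v{c_4}=\frac{(1+x)^2}{\Psi(y)},\qquad(1+h)\Psi(y)=\sqrt{\Psi(x)\Psi(y)}\;\frac{(1+y)\sqrt x}{(1+x)\sqrt y}.$$
With them, (14) and (21) give $27/8<6\beta\chi(x)/\chi(y)$. The function $\chi$ decreases up to $1/3$ and increases afterwards, so $\chi(x)\le\max(\chi(y),4)$. Three estimates finish the proof.

- Since $v<6/5$, we have $\beta\le6/11$.
- If $y\le1/3$, then $\beta$ increases with $v$ on $(0,1]$. So $\beta\le\frac6{11}(1-y)$ for all $v<6/5$. Since $\chi(y)\ge4(1-y)$, we get $4\beta/\chi(y)\le6/11$.
- If $y\ge1/3$, then $\beta\le v(1-v/3)/(1+v)\le1/3$ and $\chi(y)>3$. So $4\beta/\chi(y)\le4/9$.

Thus $27/8<36/11$, which is false. □

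**Theorem 5.3.** *Consider a nondegenerate run of either model in one of the following situations.*

*(i) The prior is a constant $\tau$ with $\lambda_{p-1}\le2\tau<\lambda_p$. (The prior is constant in the exact variant and whenever $m\ge p$.)*

*(ii) $2\le m\le p$, the number $\bar\tau$ in (10) satisfies $2\bar\tau<\lambda_p$, and $\tau:=M(\lambda_1,\dots,\lambda_{m-1},\lambda_p)$ satisfies $2\tau>\lambda_{m-1}+\lambda_{p-1}$.*

*Then $\alpha_k\to\lambda_p/2$ and $(-1)^k(x_k-x^*)\to u$, where $Au=\lambda_pu$ and*

$$\|u\|^2=\frac\theta4\Big(1-\frac{2\tau}{\lambda_p}\Big)\ \text{ (first model)},\qquad\|u\|^2=\frac\theta{4\tau\lambda_p}\Big(1-\frac{2\tau}{\lambda_p}\Big)\ \text{ (second model)}. \tag{22}$$

*In particular, $(x_k+x_{k+1})/2\to x^*$. In the first model, (ii) holds whenever $3\le m\le p$ and $\lambda_p\ge(m+1)\lambda_{p-1}$.*

**Proof.** By Lemma 4.1(a) and Theorem 5.1, the run is bounded and $d_p^k$ is bounded away from zero. We first show that $d_j^k\to0$ for $j<p$ and that $\tau_k\to\tau$. In case (i) this is immediate from Lemma 4.1(b).

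In case (ii), assume that $d_i^k\to0$ for $i<j$, where $j<p$. Every limit point $g$ of the gradients has $p\in E(g)\subset\{j,\dots,p\}$. Proposition 3.1(a) and (c) give
$$\liminf\tau_k\ge\min(\lambda_j,\tau)>\lambda_j/2 ,$$
so $d_j^k\to0$ by Lemma 4.1(b). At the end of this induction, every limit point has $E(g)=\{p\}$. Therefore $\liminf\alpha_k\ge\tau>(\lambda_{m-1}+\lambda_{p-1})/2$. By (3), $d_j^k/d_i^k\to0$ whenever $i\in\{1,\dots,m-1,p\}$ and $m\le j<p$. Remark 1 gives $\tau_k\to\tau$.

In both cases $q_k\to\lambda_p$, and $\sigma_k$ stays in a compact subset of $(0,\infty)$. So every two-sided limit of shifts of $w_k=\alpha_k/(\lambda_p-\alpha_k)$ solves (12) in a compact subset of $(\varrho,\infty)$. Lemma 5.2 gives $w_k\to1$. Thus $\alpha_k\to\lambda_p/2$ and $\sigma_k\to1-2\tau/\lambda_p$.

The vectors $P_p(x_k-x^*)=-(\alpha_k/\lambda_p)P_ps_k$ lie on one line and eventually alternate in sign. Together with the definition of $\sigma_k$, this gives (22).

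Under the assumptions of the last assertion, $\tau>\lambda_p/m>\lambda_{p-1}$ and $\bar\tau<2\lambda_p/(m+1)\le\lambda_p/2$. □

## 6. The Limiting Step Size.

In this section we take the first model with $2\le m\le p$. Define the strictly convex function
$$F(\alpha)=\max_{|I|=m}\sum_{i\in I}(\lambda_i-\alpha)^2,$$
and let $\alpha^*$ minimize $F$ subject to the stability constraint $\alpha\ge\lambda_p/2$. If the eigenvalues are simple, $\sqrt{F(\alpha)}$ is a Ky Fan norm of $A-\alpha I_n$, namely the Euclidean norm of its $m$ largest singular values.

**Theorem 6.1.** *(a) If $\alpha_k$ converges in a nondegenerate run, its limit is $\alpha^*$.*

*(b) Suppose that a single set $I$ attains $F(\alpha^*)$ and that $M(I)\ne\lambda_p/2$. Then $\alpha_k\to\alpha^*$ for all nondegenerate runs from some nonempty open set of initial data. If $M(I)>\lambda_p/2$, these runs converge with factor $\|I_n-A/\alpha^*\|$. Otherwise they tend to a two-cycle as in (22), with $\tau=M(I)$.*

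**Proof.** (a) Let $\alpha_k\to\alpha$. Boundedness of $d_p^k$ forces $\alpha\ge\lambda_p/2$. By (3), $(d_i^k)^{1/k}\to|1-\lambda_i/\alpha|$. So the distributions $\pi_k$ of Proposition 3.1(b) concentrate on sets of $m$ eigenvalues farthest from $\alpha$, which are the sets attaining $F(\alpha)$. Since $\tau_k=\sum_I\pi_k(I)M(I)$, every limit point $\tau$ of the priors satisfies $2m(\alpha-\tau)\in\partial F(\alpha)$.

By (4),
$$\theta(\alpha_k-\tau_k)=s_{k-1}^\top(A-\alpha_kI_n)s_{k-1}.$$
If $\alpha>\lambda_p/2$, then $s_k\to0$, so $\tau=\alpha$. If $\alpha=\lambda_p/2$, all components except the top one tend to zero, so $\tau\le\alpha$. These are the optimality conditions for $\alpha^*$.

(b) Here $F$ is differentiable at $\alpha^*$, so $\alpha^*=\max(M(I),\lambda_p/2)$. Describe the state by $\alpha_{k-m},\dots,\alpha_{k-1}$, the squares $\omega_i=(d_i^{k-m})^2$, and the ratios $\eta_{ij}$ of Remark 1. Treat all of these as independent variables. The iteration extends to a smooth map near a fixed point at which $\eta=0$ and every $\alpha$ equals $\alpha^*$. All $\omega_i$ vanish there, except that $\omega_p$ has its two-cycle value when $M(I)<\lambda_p/2$.

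The Jacobian at this point is block triangular. The ratios have multipliers $(\lambda_j-\alpha^*)^2/(\lambda_i-\alpha^*)^2<1$, and the vanishing $\omega_i$ have multipliers $(1-\lambda_i/\alpha^*)^2<1$. If $M(I)>\lambda_p/2$, the remaining block is a nilpotent shift.

Otherwise the remaining block involves $\omega_p$ and the $\alpha$'s. After finitely many steps, the $\alpha$'s determine $\omega_p$ through (5), and their variations obey the linearization of (12),
$$t_{k+1}=\varrho\,t_k-(1-\varrho)\,t_{k-1}.$$
Its characteristic roots lie inside the unit circle for $0<\varrho<1$. In both cases the fixed point is asymptotically stable, and the assertions follow. □

For $m=2$, part (b) applies to every $A$, with $I=\{1,p\}$ and $\alpha^*=(\lambda_1+\lambda_p)/2$. On a set of positive measure the step therefore tends to the best constant step, as in the method of Dai and Yang [17]. On that set the worst factor $\rho_2=(\kappa-1)/(\kappa+1)$ is attained.

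## 7. Examples.

These examples follow from the theorems and involve no numerical experiments. All use the first model.

**Example 1.** Let $A=\mathrm{diag}(1,2,9)$. With $m=1$ or $m=2$, every run converges with factor at most $4/5$. With $m=3$, a nondegenerate run recovers the Hessian exactly and has prior $\tau=4<9/2$. Almost every run then tends to the cycle $x^*\pm(0,0,\sqrt\theta/6)^\top$.

**Example 2.** The first test matrix of [6] has $1000$ eigenvalues in geometric progression from $1$ to $10^4$. Their mean is about $1090$, which is less than $\lambda_p/2$. By Theorem 5.1, the exact variant fails on this matrix from almost every start, for every $\theta>0$. The rank-one method of [6] converges on it from every start.

## 8. Conclusions.

The truncation in the ODH models is essential for convergence on all quadratics. The Hessian model tolerates one more term, and the inverse model tolerates none. For every rank $m\ge2$ we determined the matrices on which all runs converge, and the worst factor on those matrices. When convergence fails, the secant term confines the iterates asymptotically to a neighborhood of size $O(\sqrt\theta)$. Under the spectral conditions of Theorem 5.3, almost every run tends to a two-cycle whose midpoint is the minimizer.

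We have not described the limit sets without those conditions. There, Theorem 5.1 controls the top component when the priors are uniformly below $\lambda_p/2$, and Theorem 6.1 identifies the only possible limit of the step in the first model. We do not claim that this limit always exists.
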